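# Simply Typed Programs with Quotation and Evaluation Compute Exactly the Functionals of Gödel's System T

Claude

*Autonomous unpublished manuscript*

## Abstract

Farmer's logic $\mathcal Q_0^{\rm uqe}$ adds quotation and evaluation to Church's type theory and evaluates only expressions that are themselves free of evaluation. This paper determines what these operators can compute. A *program* is an expression over the types of truth values and syntactic values, built using application, abstraction, conditionals, quotation, evaluation, syntax constructors and recognizers, and equality at those two types. Programs have no recursion, quantifiers, descriptions, or built-in substitution. With numbers coded by quotations and programs interpreted in standard models, we show that programs represent exactly the functionals of Gödel's System T, at all finite types. One evaluation and one constructor suffice. The power of a program is governed by its *rank*, which measures the types of its evaluations and of the variables bound around them. Rank $n+2$ gives exactly the fragment $\mathrm T_n$, whose numerical functions are the provably recursive functions of $I\Sigma_{n+1}$. The numerical functions of rank 1 are exactly the Kalmár elementary functions. Consequently, true program formulas can be told from false ones by an algorithm, but by none that Peano arithmetic proves to terminate.

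**Keywords:** Church's type theory, quotation, evaluation, variable capture, System T, provably recursive functions, syntax-based algorithms.

## 1 Introduction

An algorithm that manipulates expressions needs operations for building them and some form of recursion to direct those operations. In Lisp, evaluation can supply the recursion, since a piece of code can rebuild itself and run the copy. In a logic the same construction leads to the liar paradox. Evaluation must therefore be restricted, and one may ask how much computation survives the restriction.

We answer this question for $\mathcal Q_0^{\rm uqe}$, the simple type theory with undefinedness, quotation, and evaluation of William M. Farmer [10]. This logic has a type $\epsilon$ of syntactic values, a quotation operator $\ulcorner\cdot\urcorner$, and an evaluation operator $[\![\cdot]\!]$. Two features of evaluation matter here.

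1. *Evaluation is stratified.* To solve what Farmer calls the Evaluation Problem, $[\![\mathbf A]\!]$ succeeds only when the value of $\mathbf A$ represents a well-typed expression that is free of evaluation.

2. *Evaluation captures variables.* That expression is interpreted under the assignment in force where the evaluation occurs. A binder around $[\![\mathbf A]\!]$ can thus act on variables that are not visible in $\mathbf A$. This is the source of Farmer's Variable Problem.

The work on $\mathcal Q_0^{\rm uqe}$ and its successors [6, 10, 11, 12] gives semantics, proof systems, and examples of formalized algorithms. To our knowledge, it has not asked what quotation and evaluation compute by themselves. To pose the question we must set aside quantifiers and descriptions, which define noncomputable functions without any help from evaluation. We call the expressions of the remaining fragment, defined in section 2, *programs*.

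The first feature suggests that programs can do little more than simply typed lambda terms, which compute only elementary functions. In fact they have the full power of Gödel's System T, and no more. A syntactic parameter, the *rank*, divides this power into exact levels.

| Programs | Numerical functions represented |
|---|---|
| Evaluation-free | Only functions of at most linear growth |
| Rank at most 1 | The Kalmár elementary functions |
| Rank at most 2 | The primitive recursive functions |
| Rank at most $n+2$ | The provably recursive functions of $I\Sigma_{n+1}$ |
| All programs | The provably recursive functions of Peano arithmetic |

From rank 2 on, the characterization holds for functionals of every finite type.

The lower bound starts from the observation that evaluating $\ulcorner f[f\cdots[fx]]\urcorner$ under binders for $f$ and $x$ performs an iteration. This iteration can build the corresponding quotation at any other type. The upper bound has to deal with evaluated expressions whose types lie far above the rank and which may receive an evaluator as a parameter. We normalize these expressions first and then interpret them by a recursion two type levels below the rank.

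Sections 2 and 3 define programs and the functionals they represent. Section 4 proves the lower bounds, and section 5 proves the upper bounds and the characterization. Section 6 treats algorithms on first-order terms, evaluation at the type of formulas alone, and the problem of computing truth values. Section 7 reviews the results and related work.

## 2 Programs

We recall the parts of [10] that we need. We write $\beta\to\alpha$, associating to the right, for Farmer's function type $(\alpha\beta)$.

### 2.1 Syntax

Expressions are called *wffs*. They are formed from typed variables and constants by five operations:

1. application $[\mathbf A\,\mathbf B]$;
2. abstraction $[\lambda\mathbf x\,\mathbf B]$;
3. the conditional $[\mathsf{if}\,\mathbf A\,\mathbf B\,\mathbf C]$;
4. quotation $\ulcorner\mathbf A\urcorner$, which has type $\epsilon$;
5. evaluation $[\![\mathbf A]\!]_\alpha$, which has type $\alpha$, where $\mathbf A$ has type $\epsilon$.

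Officially an evaluation also carries a variable that serves only to indicate $\alpha$. A *formula* is a wff of type $o$. A wff is *evaluation-free* if all its evaluations lie within quotations. Occurrences of variables within quotations are not free. The *complexity* of a wff is the number of its evaluations outside quotations paired with its size, ordered lexicographically.

A *program type* is a type built from $o$ and $\epsilon$ using $\to$. The *program constants* are:

1. the constructors $\mathsf{app}$, $\mathsf{abs}$, $\mathsf{cond}$, $\mathsf{quot}$, and $\mathsf{eval}$;
2. the recognizers $\mathsf{var}$, $\mathsf{con}$, $\textsf{eval-free}$, and $\mathsf{wff}^\alpha$;
3. equality at the types $o$ and $\epsilon$.

An *atom* is a program constant or a variable of a program type. A *program* is a wff in which every variable and constant, including those within quotations, is an atom. It is a *$\Sigma$-program* if all these atoms belong to $\Sigma$.

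**Note 1 (Omitted Constants).** Quantifiers are defined in [10] from equality at function types, so programs have none. We also omit descriptions, pairs, and nonlogical constants. Finally we omit $\textsf{not-free-in}$, $\mathsf{cleanse}$, and $\mathsf{sub}$, whose specifications themselves invoke evaluation. Nothing below assumes those specifications or uses the proof system of [10].

### 2.2 Semantics

Each wff $\mathbf A$ has a unique *construction* $\mathcal E(\mathbf A)$ that represents its syntax. An *intended model* is a standard model in the sense of [10] with the following domains and constants.

- $D_o=\{\mathsf T,\mathsf F\}$, and $D_\epsilon$ is the set of constructions.
- $D_{\beta\to\alpha}$ consists of all total functions if $\alpha=o$, and of all partial and total functions otherwise.
- $\mathsf{app}$ sends $\mathcal E(\mathbf A),\mathcal E(\mathbf B)$ to $\mathcal E([\mathbf A\,\mathbf B])$ if this application is a wff, and is undefined otherwise. The other constructors correspond in the same way to the other four operations.
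- The recognizers hold of the constructions of variables, constants, evaluation-free wffs, and wffs of type $\alpha$, respectively.
- A program constant applied to fewer than all of its arguments is defined.

We use a new object $\bot$ for "undefined". Let $\mathrm{err}_o=\mathsf F$, and let $\mathrm{err}_\alpha=\bot$ for $\alpha\ne o$. For $d$ of type $\beta\to\alpha$, put $d(e)=\mathrm{err}_\alpha$ if $d=\bot$, if $e=\bot$, or if $d$ is undefined at $e$. The value $V_\varphi$ under an assignment $\varphi$ is defined by recursion on complexity:

1. $V_\varphi(\mathbf x)=\varphi(\mathbf x)$, and constants have their given values.
2. $V_\varphi([\mathbf A\,\mathbf B])=V_\varphi(\mathbf A)(V_\varphi(\mathbf B))$.
3. $V_\varphi([\lambda\mathbf x\,\mathbf B])$ is the function $e\mapsto V_{\varphi[\mathbf x\mapsto e]}(\mathbf B)$. It is never $\bot$.
4. $V_\varphi([\mathsf{if}\,\mathbf A\,\mathbf B\,\mathbf C])$ is $V_\varphi(\mathbf B)$ if $V_\varphi(\mathbf A)=\mathsf T$, and is $V_\varphi(\mathbf C)$ otherwise.
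5. $V_\varphi(\ulcorner\mathbf A\urcorner)=\mathcal E(\mathbf A)$.
6. $V_\varphi([\![\mathbf A]\!]_\alpha)=V_\varphi(\mathbf C)$ if $V_\varphi(\mathbf A)=\mathcal E(\mathbf C)$ for an evaluation-free $\mathbf C$ of type $\alpha$. Otherwise $V_\varphi([\![\mathbf A]\!]_\alpha)=\mathrm{err}_\alpha$.

The value of an evaluation-free wff depends only on the values of its free variables.

As in [10], a *quasiquotation* with holes $\lfloor\cdot\rfloor$ abbreviates a wff assembled with $\mathsf{app}$ and $\mathsf{abs}$. For example, $\ulcorner[\lambda\mathbf x\lfloor\mathbf B\rfloor]\,\mathbf C\urcorner$ stands for $\mathsf{app}\,[\mathsf{abs}\,\ulcorner\mathbf x\urcorner\,\mathbf B]\,\ulcorner\mathbf C\urcorner$.

### 2.3 Rank

The *order* of a program type is given by $\mathrm{ord}(o)=\mathrm{ord}(\epsilon)=0$ and
$$\mathrm{ord}(\beta\to\alpha)=\max(\mathrm{ord}(\beta)+1,\ \mathrm{ord}(\alpha)).$$

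Consider an occurrence of $[\![\mathbf B]\!]_\alpha$ that is not within a quotation. Let $\beta_1,\dots,\beta_k$ be the types of the variables whose binders have it in their scope. The *rank* of the occurrence is $\mathrm{ord}(\beta_1\to\cdots\to\beta_k\to\alpha)$. The rank of a program is the greatest rank of such an occurrence in it, or 0 if there is none.

## 3 Functionals

### 3.1 System T

The *finite types* are built from $N$ using $\to$. Their *level* $\mathrm{lev}(\sigma)$ is defined in the same way as order. A *functional* is an element of the full hierarchy of total functions over $\mathbb N$. A *numerical function* is a functional of a type $N\to\cdots\to N$.

$\mathrm T_n$ is the simply typed lambda calculus with $0$, $\mathrm{suc}$, and recursors $R_\sigma$ for $\mathrm{lev}(\sigma)\le n$, where
$$R_\sigma\,a\,g\,0=a,\qquad R_\sigma\,a\,g\,(m+1)=g\,m\,(R_\sigma\,a\,g\,m).$$
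System T is the union of the $\mathrm T_n$. A functional is *$\mathrm T_n$-definable* if a closed term of $\mathrm T_n$ denotes it. We write $|t|_\rho$ for the denotation of $t$ in an environment $\rho$. The iterator is given by $\mathrm{It}_\sigma\,m\,g\,a=g^m(a)$.

We use three known facts.

**Fact 3.1.1** ([14, 18]; see [8, §3.5]). *A numerical function is $\mathrm T_n$-definable iff it is provably recursive in $I\Sigma_{n+1}$. For $n=0$ these are the primitive recursive functions. The classes increase strictly with $n$, and their union is the class of provably recursive functions of Peano arithmetic (PA).*

A *long normal form* is a $\beta$-normal, fully $\eta$-expanded term.

**Fact 3.1.2** ([3, 20]). *For each $d$, long normal forms can be computed in elementary time for the simply typed lambda terms all of whose subterms have types of level at most $d$.*

The cited papers bound the length of $\beta$-reduction sequences by an elementary function. The fact follows because a reduction step at most squares the size and $\eta$-expansion is elementary.

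Let $2_0(m)=m$ and $2_{k+1}(m)=2^{2_k(m)}$. An instruction of a *register machine* sets a register to 0, increments a register, copies a register, or jumps if two registers are equal.

**Fact 3.1.3** ([7, Ch. 12]). *A function $F(m_1,\dots,m_j)$ is Kalmár elementary iff, for some $k$, a register machine computes it within $2_k(m_1+\cdots+m_j)$ steps.*

### 3.2 Representation

Fix variables $f$ of type $\epsilon\to\epsilon$ and $x$ of type $\epsilon$. The *numeral* of $m$ is
$$\underline m=\mathcal E(f^m x),$$
where $f^0x$ is $x$ and $f^{m+1}x$ is $[f\,[f^mx]]$. Thus $\ulcorner x\urcorner$ denotes zero, and $\mathsf{app}\ulcorner f\urcorner$ acts as the successor.

Let $\sigma^\epsilon$ be the result of replacing $N$ by $\epsilon$ in $\sigma$. We define when $d\in D_{\sigma^\epsilon}$ *represents* a functional of type $\sigma$.

1. $d$ represents $m\in\mathbb N$ if $d=\underline m$.
2. $d$ represents $F$ of type $\sigma\to\tau$ if, whenever $e$ represents $G$, the value $d(e)$ is defined and represents $F(G)$.

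A program represents $F$ if its value is defined and represents $F$ in every intended model under every assignment.

### 3.3 Example: Ackermann's Function

Let $\pi$ be $\epsilon\to\epsilon$, and let $f'$ and $x'$ be variables of types $\pi\to\pi$ and $\pi$. Put
$$\mathbf J=\lambda z\,\lambda f\,\lambda x\,[\![z]\!]_\epsilon,\qquad
\mathbf J'=\lambda z\,\lambda f'\,\lambda x'\,[\![\,\mathbf J\,z\,[\mathsf{app}\ulcorner f'\urcorner]\,\ulcorner x'\urcorner\,]\!]_\pi .$$
Applied to $\underline m,g,a$, the program $\mathbf J$ returns $g^m(a)$. In $\mathbf J'$ it is used to turn $\underline m$ into $\mathcal E(f'^{\,m}x')$, so $\mathbf J'$ iterates at type $\pi$. The Ackermann–Péter function satisfies $A_0=\mathrm{suc}$ and $A_{m+1}(k)=A_m^k(A_m(1))$. It is therefore represented by the rank 3 program
$$\lambda z\,[\,\mathbf J'\,z\,[\lambda h\,\lambda w\,[\mathbf J\,w\,h\,[h\ulcorner fx\urcorner]]]\,[\mathsf{app}\ulcorner f\urcorner]\,].$$

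## 4 Lower Bounds

### 4.1 Iteration

**Lemma 4.1.1 (Iteration).** *Let $\mathcal A$ be a finite set of types that are built from $\epsilon$ alone and have order at most $n$, with $\epsilon\in\mathcal A$. There are*

- *a program $\mathbf U=\lambda\mathbf v_1\cdots\lambda\mathbf v_k\,\lambda z\,[\![z]\!]_\epsilon$ of rank at most $n+2$,*
- *a variable $\mathbf u$ of the same type as $\mathbf U$, and*
- *evaluation-free programs $\mathbf I_\alpha$, for $\alpha\in\mathcal A$, with no conditionals and no constant except $\mathsf{app}$,*

*with the following property. Suppose $\varphi(\mathbf u)$ is the value of $\mathbf U$ under some assignment and $\alpha=\beta_1\to\cdots\to\beta_j\to\epsilon$. Then*
$$V_\varphi(\mathbf I_\alpha)(\underline m)(g)(a)(b_1)\cdots(b_j)=g^m(a)(b_1)\cdots(b_j)$$
*for all $m$ and all defined $g,a,b_i$ of the appropriate types. Every shorter application on the left is defined.*

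**Proof.** For each $\alpha\in\mathcal A$ choose variables $\mathbf f^\alpha,\mathbf x^\alpha,\mathbf y^\alpha_1,\dots,\mathbf y^\alpha_j$ of types $\alpha\to\alpha,\ \alpha,\ \beta_1,\dots,\beta_j$. Choose them distinct from each other and from $z$, with $\mathbf f^\epsilon=f$ and $\mathbf x^\epsilon=x$. Let $\mathbf v_1,\dots,\mathbf v_k$ list all the chosen variables. Their types have order at most $n+1$, so $\mathbf U$ has rank at most $n+2$.

Write $\mathsf{run}(\mathbf B)$ for $\mathbf u\,\mathbf v_1\cdots\mathbf v_k\,\mathbf B$. Suppose $\psi(\mathbf u)=\varphi(\mathbf u)$ and $V_\psi(\mathbf B)=\mathcal E(\mathbf C)$, where $\mathbf C$ is evaluation-free, has type $\epsilon$, and has its free variables among the $\mathbf v_i$. Then
$$V_\psi(\mathsf{run}(\mathbf B))=V_\psi(\mathbf C),\tag{1}$$
because the left side is the value of $\mathbf C$ under an assignment that agrees with $\psi$ on the $\mathbf v_i$.

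Let $\mathbf I_\epsilon$ be $\lambda z\,\lambda f\,\lambda x\,\mathsf{run}(z)$. It has the required property by (1).

For $\alpha\ne\epsilon$, let $\mathbf K$ be $\mathbf I_\epsilon\,z\,[\mathsf{app}\ulcorner\mathbf f^\alpha\urcorner]\,\ulcorner\mathbf x^\alpha\urcorner$, and let $\mathbf I_\alpha$ be
$$\lambda z\,\lambda\mathbf f^\alpha\,\lambda\mathbf x^\alpha\,\lambda\mathbf y^\alpha_1\cdots\lambda\mathbf y^\alpha_j\ \mathsf{run}(\ulcorner\lfloor\mathbf K\rfloor\,\mathbf y^\alpha_1\cdots\mathbf y^\alpha_j\urcorner).$$
When $z$ has the value $\underline m$, the value of $\mathbf K$ is $\mathcal E((\mathbf f^\alpha)^m\mathbf x^\alpha)$. Now (1) gives the equation. The shorter applications are values of abstractions, so they are defined. ∎

### 4.2 Recursion

Iterators define recursors by standard methods. We give the definitions because the levels matter. Let $\mathrm{eq}(a,b,c,d)$ be $c$ if $a=b$, and $d$ otherwise.

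**Lemma 4.2.1 (Recursors).** *Let $\mathrm{lev}(\sigma)\le n$. Then $R_\sigma$ is lambda-definable from $0$, $\mathrm{suc}$, and iterators $\mathrm{It}_\tau$ with $\mathrm{lev}(\tau)\le n$, together with $\mathrm{eq}$ if $n=0$.*

**Proof.**

**Case 1:** $n\ge1$. Put
$$\mathrm{pred}\,m=\mathrm{It}_{N\to N}\,m\,\big(\lambda h\lambda k.\ \mathrm{It}_N\,k\,(\lambda y.\,h\,0)\,(\mathrm{suc}(h\,0))\big)\,(\lambda k.0)\,1 .$$
The $i$th iterate sends $0$ to $i$ and $1$ to $\max(i-1,0)$, so this is the predecessor. Then
$$R_\sigma\,a\,g\,m=\mathrm{It}_{N\to\sigma}\,m\,\big(\lambda h\lambda k.\ g\,(\mathrm{pred}\,k)\,(h(\mathrm{pred}\,k))\big)\,(\lambda k.a)\,m,$$
since the $i$th iterate sends $i$ to $R_\sigma\,a\,g\,i$. The type $N\to\sigma$ has level at most $n$.

**Case 2:** $n=0$. $\mathrm{It}_N$ defines addition and multiplication. Hence it defines the injection $p(a,b)=(a+b)^2+a$, which satisfies $p(a,b)\ge a,b$.

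For a definable function $h$, start at 0 and iterate $y\mapsto\mathrm{eq}(h(y),c,y,y+1)$ exactly $c$ times. The result is the least $y\le c$ with $h(y)=c$, if there is one. Call the result $\mu(h,c)$, and put
$$q(a,c)=\mu(\lambda b.\,p(a,b),\,c),\quad p_1c=\mu(\lambda a.\,p(a,q(a,c)),\,c),\quad p_2c=q(p_1c,c).$$
Then $p_1$ and $p_2$ are the projections of $p$, and
$$R_N\,a\,g\,m=p_2\Big(\mathrm{It}_N\,m\,\big(\lambda c.\ p(p_1c+1,\ g\,(p_1c)\,(p_2c))\big)\,p(0,a)\Big).\qquad∎$$

**Theorem 4.2.2 (Lower Bound).** *Every $\mathrm T_n$-definable functional is represented by a program $[\lambda\mathbf u\,\mathbf P]\,\mathbf U$ of rank at most $n+2$, where $\mathbf P$ is evaluation-free and $\mathbf U$ contains a single evaluation, of type $\epsilon$. If $n\ge1$, the program needs no conditionals and no constant except $\mathsf{app}$.*

**Proof.** By Lemma 4.2.1, the functional is denoted by a closed term $t$ over $0$, $\mathrm{suc}$, finitely many iterators $\mathrm{It}_\sigma$ with $\mathrm{lev}(\sigma)\le n$, and, if $n=0$, $\mathrm{eq}$. Apply Lemma 4.1.1 to $\epsilon$ and the corresponding types $\sigma^\epsilon$.

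Obtain $\mathbf P$ from $t$ as follows. Replace $N$ by $\epsilon$, keeping the variables distinct from $\mathbf u$. Replace $0$, $\mathrm{suc}$, $\mathrm{It}_\sigma$, and $\mathrm{eq}$ by, respectively,
$$\ulcorner x\urcorner,\qquad\mathsf{app}\ulcorner f\urcorner,\qquad\mathbf I_{\sigma^\epsilon},\qquad\lambda a\lambda b\lambda c\lambda d\,[\mathsf{if}\,[a=b]\,c\,d].$$
Whenever $\mathbf u$ holds a value of $\mathbf U$, the values of these four programs represent the constants they replace. For $\mathbf I_{\sigma^\epsilon}$ this is Lemma 4.1.1, since $g^m(a)$ represents $G^m(A)$ if $g$ and $a$ represent $G$ and $A$.

By induction on subterms $s$ of $t$, the value of the translation of $s$ represents $|s|_\rho$ whenever $\mathbf u$ holds a value of $\mathbf U$ and the free variables of $s$ hold representatives of their values in $\rho$. The application and abstraction steps are immediate from the definition of representation. Hence $[\lambda\mathbf u\,\mathbf P]\,\mathbf U$ represents $|t|$. Its rank is that of $\mathbf U$. ∎

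### 4.3 Elementary Functions

At rank 1 an evaluation cannot capture a function variable. It can still run a closed wff containing Church numerals of high type. We use such numerals as a clock, in the manner of [13, 15].

**Theorem 4.3.1 (Lower Bound at Rank 1).** *Every elementary function is represented by a program of rank at most 1.*

**Proof.** Let a register machine compute $F(m_1,\dots,m_j)$ within $2_k(M)$ steps, where $M=m_1+\cdots+m_j$. Suppose it has registers $r_1,\dots,r_l$ with $l\ge j$, starts at instruction 1, and leaves its output in $r_1$. Regard a halted configuration as its own successor.

**Step 1.** Let $\alpha_0$ be the type $\epsilon\to\cdots\to\epsilon$ with $l+1$ arguments. There is a closed evaluation-free program
$$\mathbf S=\lambda g\,\lambda q\,\lambda r_1\cdots\lambda r_l\,\mathbf B$$
of type $\alpha_0\to\alpha_0$ with the following behavior. When $q,r_1,\dots,r_l$ hold the numerals of a configuration, $\mathbf B$ applies $g$ to the numerals of the next configuration. Indeed, $\mathbf B$ is a nest of conditionals using quoted numerals, $\mathsf{app}\ulcorner f\urcorner$, and equality.

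Let $\mathbf O$ be $\lambda q\,\lambda r_1\cdots\lambda r_l\,r_1$. Then $\mathbf S^t\mathbf O$ sends a configuration to the content of $r_1$ after $t$ steps.

**Step 2.** Let $\alpha_{i+1}=\alpha_i\to\alpha_i$. Let $\mathbf C_i(m)$ be the Church numeral $\lambda\mathbf f_i\,\lambda\mathbf x_i\,[\mathbf f_i^m\mathbf x_i]$, where $\mathbf x_i$ has type $\alpha_i$. Then $\mathbf C_{i+1}(m)\,\mathbf C_i(2)$ has the same value as $\mathbf C_i(2^m)$. Write $\mathbf W(\mathbf X,\mathbf Z_1,\dots,\mathbf Z_j)$ for
$$\mathbf X\ \mathbf C_{k-1}(2)\cdots\mathbf C_0(2)\ \mathbf S\ \mathbf O\ \ulcorner fx\urcorner\ \mathbf Z_1\cdots\mathbf Z_j\ \ulcorner x\urcorner\cdots\ulcorner x\urcorner,$$
with $l-j$ final arguments $\ulcorner x\urcorner$. If $\mathbf X$ is $\mathbf C_k(M)$ and $\mathbf Z_i$ is $\ulcorner f^{m_i}x\urcorner$, this wff is evaluation-free and denotes the numeral of $F(m_1,\dots,m_j)$.

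**Step 3.** Let $\mathbf B_0$ be $\ulcorner\mathbf x_k\urcorner$, and let $\mathbf B_i$ be
$$[\![\ \ulcorner[\lambda f\,\lambda x\,\lfloor z_i\rfloor]\ [\mathsf{app}\ulcorner\mathbf f_k\urcorner]\ \lfloor\mathsf{quot}\,\mathbf B_{i-1}\rfloor\urcorner\ ]\!]_\epsilon .$$
If each $z_i$ has the value $\underline{m_i}$, then $\mathbf B_i$ has the value $\mathcal E(\mathbf f_k^{m_1+\cdots+m_i}\mathbf x_k)$, by induction on $i$. Hence $F$ is represented by
$$\lambda z_1\cdots\lambda z_j\,[\![\ \ulcorner\mathbf W(\lambda\mathbf f_k\lambda\mathbf x_k\lfloor\mathbf B_j\rfloor,\ \lfloor\mathsf{quot}\,z_1\rfloor,\dots,\lfloor\mathsf{quot}\,z_j\rfloor)\urcorner\ ]\!]_\epsilon .$$
When the quasiquotations are expanded, the only binders around an evaluation are the $\lambda z_i$. So the rank is at most 1. ∎

## 5 Upper Bounds

Fix an intended model and a finite set $\Sigma$ of atoms containing $f$ and $x$. Treat the members of $\Sigma$ and the punctuation symbols as nonzero digits in a sufficiently large base. The *number* $\#\mathbf C>0$ of a $\Sigma$-program $\mathbf C$ is the number that it spells. The constructions of $\Sigma$-programs are closed under the five constructors, whenever these are defined.

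### 5.1 Translation

We first remove partiality without raising the order of types. Put
$$o^*=\epsilon^*=N,\qquad(\beta\to\alpha)^*=N\to\beta^*\to\alpha^* .$$
Then $\mathrm{lev}(\alpha^*)=\mathrm{ord}(\alpha)$. The extra argument is a selector. At 0 it gives a definedness flag, and at 1 it gives the function.

Let $0_\sigma$ and $1_\sigma$ be the constant functionals of type $\sigma$ with values 0 and 1. Let $\mathrm{if}_\sigma\,s\,a\,b$ be $a$ if $s\ne0$, and $b$ otherwise. It is lambda-definable from $\mathrm{if}_N$. Omitting type subscripts, define:

- $\mathrm{def}(a)=1$ at type $o$, and $\mathrm{def}(a)=a\,0\cdots0\in\mathbb N$ at every other program type;
- $\mathrm{lam}(g)=\lambda s.\ \mathrm{if}\ s\ g\ 1$;
- $\mathrm{ap}(a,b)=\mathrm{if}\ (\mathrm{def}\,a)\ (\mathrm{if}\ (\mathrm{def}\,b)\ (a\,1\,b)\ 0)\ 0$.

We define a logical relation $a\triangleright d$. Here $a$ is a functional of type $\alpha^*$, and $d$ belongs to $D_\alpha\cup\{\mathrm{err}_\alpha\}$.

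1. At type $o$, the related pairs are $0\triangleright\mathsf F$ and $1\triangleright\mathsf T$.
2. At type $\epsilon$, they are $0\triangleright\bot$ and $\#\mathbf C\triangleright\mathcal E(\mathbf C)$ for $\Sigma$-programs $\mathbf C$.
3. At type $\beta\to\alpha$, we have $a\triangleright\bot$ iff $\mathrm{def}(a)=0$. For $d\ne\bot$, we have $a\triangleright d$ iff $\mathrm{def}(a)\ne0$ and $a\,1\,b\triangleright d(e)$ whenever $b\triangleright e\ne\bot$.

**Lemma 5.1.1.**

1. *$0_{\alpha^*}\triangleright\mathrm{err}_\alpha$.*
2. *If $a\triangleright d$ and $b\triangleright e$, then $\mathrm{ap}(a,b)\triangleright d(e)$.*
3. *If $d\in D_{\beta\to\alpha}$ and $g(b)\triangleright d(e)$ whenever $b\triangleright e\ne\bot$, then $\mathrm{lam}(g)\triangleright d$.*

**Proof.** Part 1 is immediate. For part 2, note that at every type $a\triangleright d$ implies that $\mathrm{def}(a)=0$ iff $d=\bot$. If $d$ or $e$ is $\bot$, use part 1. Otherwise use clause 3. Part 3 holds because $\mathrm{def}(\mathrm{lam}(g))=1$ and $\mathrm{lam}(g)\,1=g$. ∎

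For each constant $\mathbf c\in\Sigma$ with $k$ arguments, define a numerical function $\hat{\mathbf c}$ by requiring
$$\hat{\mathbf c}(b_1,\dots,b_k)\triangleright\mathbf c(e_1)\cdots(e_k)\quad\text{whenever all } b_i\triangleright e_i\ne\bot,$$
and giving it the value 0 elsewhere. It is elementary. It is also polynomially bounded, since a constructor concatenates its arguments with a bounded number of extra digits. Let $\Lambda$ be the simply typed lambda calculus with constants for all natural numbers, for $\mathrm{if}_N$, and for these finitely many functions.

Define default values $d_\alpha$ and closed terms $\delta_\alpha$ of $\Lambda$ as follows:

- $d_o=\mathsf F$ and $\delta_o=0$;
- $d_\epsilon=\mathcal E(x)$ and $\delta_\epsilon=\#x$;
- $d_{\beta\to\alpha}$ is the constant function with value $d_\alpha$, and $\delta_{\beta\to\alpha}=\mathrm{lam}(\lambda w.\delta_\alpha)$.

Then $|\delta_\alpha|\triangleright d_\alpha$. Let $\varphi_0$ be an assignment that gives every variable of a program type its default value.

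For each variable $\mathbf x\in\Sigma$ of type $\alpha$, choose a distinct variable $\mathbf x^*$ of type $\alpha^*$. Let $X$ be a set of variables in $\Sigma$, listed in a fixed order as $\mathbf x_1,\dots,\mathbf x_k$. The translation $\mathbf A^X$ of a $\Sigma$-program is defined by these clauses:

1. $\mathbf x^X$ is $\mathbf x^*$ if $\mathbf x\in X$, and is $\delta_\alpha$ otherwise, where $\alpha$ is the type of $\mathbf x$.
2. $\mathbf c^X=\mathrm{lam}(\lambda w_1.\cdots\mathrm{lam}(\lambda w_j.\ \hat{\mathbf c}\,w_1\cdots w_j)\cdots)$ for a constant $\mathbf c$ with $j$ arguments.
3. $[\mathbf B\,\mathbf C]^X=\mathrm{ap}(\mathbf B^X,\mathbf C^X)$.
4. $[\lambda\mathbf x\,\mathbf B]^X=\mathrm{lam}(\lambda\mathbf x^*.\ \mathbf B^{X\cup\{\mathbf x\}})$.
5. $[\mathsf{if}\,\mathbf B\,\mathbf C\,\mathbf D]^X=\mathrm{if}\ \mathbf B^X\,\mathbf C^X\,\mathbf D^X$.
6. $\ulcorner\mathbf C\urcorner^X=\#\mathbf C$.
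7. $([\![\mathbf B]\!]_\alpha)^X=\mathrm{Ev}_{X,\alpha}\ \mathbf B^X\,\mathbf x_1^*\cdots\mathbf x_k^*$.

Here $\mathrm{Ev}_{X,\alpha}$ is a new constant, denoting the following functional. If $m=\#\mathbf C$ for an evaluation-free $\Sigma$-program $\mathbf C$ of type $\alpha$, then
$$\mathrm{Ev}_{X,\alpha}(m)=|\lambda\mathbf x_1^*\cdots\lambda\mathbf x_k^*.\ \mathbf C^X|.$$
For all other $m$ its value is the zero functional. This is not circular, since clauses 1–6 translate an evaluation-free program into $\Lambda$.

**Lemma 5.1.2 (Simulation).** *Suppose $\rho(\mathbf x^*)\triangleright\varphi(\mathbf x)$ for all $\mathbf x\in X$, and $\varphi$ agrees with $\varphi_0$ on the variables in $\Sigma\setminus X$. Then $|\mathbf A^X|_\rho\triangleright V_\varphi(\mathbf A)$ for every $\Sigma$-program $\mathbf A$.*

**Proof.** We use induction on the complexity of $\mathbf A$, for all $X$, $\rho$, and $\varphi$.

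**Case 1:** $\mathbf A$ is a variable, constant, or quotation. Use the hypotheses and the definitions. For a constant, apply part 3 of Lemma 5.1.1 once for each argument.

**Case 2:** $\mathbf A$ is an application or a conditional. For an application, use the induction hypothesis and part 2 of Lemma 5.1.1. For a conditional, the translated test is 1 if the test is $\mathsf T$ and 0 if it is $\mathsf F$, so corresponding branches are selected.

**Case 3:** $\mathbf A$ is $[\lambda\mathbf x\,\mathbf B]$. If $b\triangleright e\ne\bot$, then $\rho[\mathbf x^*\mapsto b]$ and $\varphi[\mathbf x\mapsto e]$ satisfy the hypotheses for $X\cup\{\mathbf x\}$. Apply the induction hypothesis to $\mathbf B$, and then part 3 of Lemma 5.1.1.

**Case 4:** $\mathbf A$ is $[\![\mathbf B]\!]_\alpha$. By the induction hypothesis, $|\mathbf B^X|_\rho\triangleright V_\varphi(\mathbf B)$.

Suppose $V_\varphi(\mathbf B)=\mathcal E(\mathbf C)$ with $\mathbf C$ evaluation-free of type $\alpha$. Then $\mathbf C$ is a $\Sigma$-program and $|\mathbf B^X|_\rho=\#\mathbf C$. Since $\mathbf C$ has lower complexity than $\mathbf A$,
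$$|\mathbf A^X|_\rho=|\mathbf C^X|_\rho\ \triangleright\ V_\varphi(\mathbf C)=V_\varphi(\mathbf A).$$
If there is no such $\mathbf C$, then $|\mathbf A^X|_\rho=0_{\alpha^*}$ and $V_\varphi(\mathbf A)=\mathrm{err}_\alpha$. These are related by part 1 of Lemma 5.1.1. ∎

### 5.2 Interpreters

**Lemma 5.2.1 (Interpreter).** *Let $t_0,t_1,\dots$ be closed terms of $\Lambda$ of one type $\sigma$. Assume that $t_m$ is computable from $m$ in elementary time and that the levels of the types of the subterms of all the $t_m$ have a common bound. Let $H(m)=|t_m|$.*

1. *If $\mathrm{lev}(\sigma)\le1$, then $H$ is an elementary numerical function.*
2. *If $\mathrm{lev}(\sigma)\le n+2$, then $H$ is $\mathrm T_n$-definable.*

**Proof.** Write $\sigma=\sigma_1\to\cdots\to\sigma_k\to N$, and call the $\sigma_i$ its *argument types*. A long normal form of type $N$ is a number or has the shape
$$h\,(\lambda\vec w_1.s_1)\cdots(\lambda\vec w_j.s_j),\tag{2}$$
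where $h$ is a variable or a function constant and the $s_i$ are long normal forms of type $N$.

**Part 1.** Every $\sigma_i$ is $N$. Given $m,a_1,\dots,a_k$, compute the long normal form of $t_m\,a_1\cdots a_k$ by Fact 3.1.2. It is closed and all constants are first-order, so it is built from numbers and constants by application alone. Suppose its height is $l$ and its numbers are at most $b$. Since the constants are polynomially bounded, all its subterms have values at most $(b+2)^{c^l}$ for a fixed $c$. So it can be evaluated in elementary time.

**Part 2.** Let $s(m)$ be the long normal form of $t_m\,y_1\cdots y_k$, where $y_i$ is a variable of type $\sigma_i$. Fix a standard numbering $\langle\cdot\rangle$ of terms in which proper subterms have smaller numbers. By Fact 3.1.2, $\langle s(m)\rangle$ is primitive recursive in $m$.

Let $W$ be the least set of types that contains the argument types of the argument types of $\tau$ whenever $\tau$ is some $\sigma_i$ or belongs to $W$. This set is finite. By (2), every bound variable of $s(m)$ has a type in $W$. Each $\sigma_i$ has level at most $n+1$, and passing to an argument type lowers the level. Hence
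$$\mathrm{lev}(\tau)\le n-1\quad\text{for all }\tau\in W.\tag{3}$$

**Case 1:** $n=0$. Then $W$ is empty, so $s(m)$ is built by application from numbers, constants, and the $y_i$. The value of such a term is obtained from its number by course-of-values recursion at type $N$, with the $y_i$ as parameters. This recursion is available in $\mathrm T_0$.

**Case 2:** $n\ge1$. Name the bound variables of type $\tau$ as $w^\tau_0,w^\tau_1,\dots$. We store their values in a tuple $\vec e=(e_\tau)_{\tau\in W}$.

- If $n\ge2$, then $e_\tau$ has type $N\to\tau$ and stores the value of $w_i^\tau$ at $i$.
- If $n=1$, then $W\subseteq\{N\}$ by (3). We let $e_N$ be a number coding a finite sequence, read as 0 beyond its length.

In both cases, lookup and update are $\mathrm T_0$-definable, and each $e_\tau$ has a type of level at most $n-1$. So the type $\gamma$ of functions taking a number and such a tuple, in curried form, to a number has level at most $n$.

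Define $\Phi$ of type $\gamma\to\gamma$, with parameters $y_1,\dots,y_k$. If $s$ is a number, then $\Phi\,G\,\langle s\rangle\,\vec e$ is that number. If $s$ has the shape (2), with $h$ a constant, some $y_i$, or some $w_i^\tau$ with $\tau\in W$, put
$$\Phi\,G\,\langle s\rangle\,\vec e=h_{\vec e}\ \big(\lambda\vec a_1.\ G\,\langle s_1\rangle\,\vec e\,[\vec w_1:=\vec a_1]\big)\cdots\big(\lambda\vec a_j.\ G\,\langle s_j\rangle\,\vec e\,[\vec w_j:=\vec a_j]\big).$$
Here $h_{\vec e}$ is the constant, the parameter $y_i$, or the value looked up in $\vec e$. On all other arguments the result is 0.

There are finitely many cases: one for numbers, one for each function constant, one for each $y_i$, and one for each $\tau\in W$. In each case the types of the lists $\vec w_1,\dots,\vec w_j$ are fixed. The indices of the variables and the numbers $\langle s_i\rangle$ are primitive recursive in $\langle s\rangle$. Thus $\Phi$ is $\mathrm T_0$-definable from the parameters.

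By induction on the height of $s$, the number $\Phi^l(0_\gamma)\,\langle s\rangle\,\vec e$ is the value of $s$ in $\vec e$ whenever $l$ exceeds that height. Therefore
$$H(m)\,y_1\cdots y_k=\Phi^{\langle s(m)\rangle+1}(0_\gamma)\,\langle s(m)\rangle\,\vec 0 .$$
This is a single recursion at the type $\gamma$, so $H$ is $\mathrm T_n$-definable. ∎

**Corollary 5.2.2.** *Let $\mathbf A$ be a $\Sigma$-program. Every $\mathrm{Ev}_{X,\alpha}$ occurring in $\mathbf A^\emptyset$ is an elementary numerical function if $\mathbf A$ has rank at most 1, and is $\mathrm T_n$-definable if $\mathbf A$ has rank at most $n+2$.*

**Proof.** $\mathrm{Ev}_{X,\alpha}(m)$ is the denotation of a closed term $t_m$ of $\Lambda$ that is computable from $m$ in elementary time. The set $X$ consists of the variables bound around an evaluation of type $\alpha$ in $\mathbf A$. Since $^*$ turns order into level, the level of the type of $t_m$ is the rank of that evaluation.

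Let $d$ be the greatest order of the type of an atom in $\Sigma$. By induction on formation, the type of every $\Sigma$-program has order at most $d+1$. The auxiliary terms in the translation raise levels by at most a constant. So the levels in the $t_m$ have a common bound, and Lemma 5.2.1 applies. ∎

### 5.3 Decoding

**Lemma 5.3.1 (Decoding).** *For every finite type $\sigma$ there is a $\mathrm T_0$-definable functional $\mathrm{dec}_\sigma$ such that $\mathrm{dec}_\sigma(a)=F$ whenever $a\triangleright d$ and $d$ represents $F$.*

**Proof.** We define functionals $\mathrm{enc}$ and $\mathrm{dec}$ between the types $\sigma$ and $(\sigma^\epsilon)^*$. We also define maps $\mathrm{Enc}$, from the functionals of type $\sigma$ to $D_{\sigma^\epsilon}$, and $\mathrm{Dec}$, from $D_{\sigma^\epsilon}\cup\{\bot\}$ back to the functionals.

At type $N$, let $\mathrm{enc}(m)=\#(f^mx)$ and $\mathrm{Enc}(m)=\underline m$. Let $\mathrm{dec}$ and $\mathrm{Dec}$ invert these maps, with value 0 outside their ranges. At function types, put
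$$\mathrm{enc}(F)=\mathrm{lam}(\lambda b.\ \mathrm{enc}(F(\mathrm{dec}\,b))),\qquad\mathrm{dec}(a)=\lambda G.\ \mathrm{dec}(\mathrm{ap}(a,\mathrm{enc}\,G)),$$
$$\mathrm{Enc}(F)(e)=\mathrm{Enc}(F(\mathrm{Dec}\,e)),\qquad\mathrm{Dec}(d)(G)=\mathrm{Dec}(d(\mathrm{Enc}\,G)).$$
The function $\mathrm{Enc}(F)$ belongs to the model because the model is standard. Clearly $\mathrm{enc}$ and $\mathrm{dec}$ are $\mathrm T_0$-definable.

We prove four statements together by induction on $\sigma$:

- (a) $\mathrm{Enc}\,F$ represents $F$.
- (b) If $d$ represents $F$, then $\mathrm{Dec}\,d=F$.
- (c) $\mathrm{enc}\,F\triangleright\mathrm{Enc}\,F$.
- (d) If $a\triangleright d$, then $\mathrm{dec}\,a=\mathrm{Dec}\,d$.

They are clear at $N$. Consider a function type.

For (a), let $e$ represent $G$. Then $\mathrm{Dec}\,e=G$, so $\mathrm{Enc}(F)(e)=\mathrm{Enc}(F(G))$, which represents $F(G)$.

For (b), $d(\mathrm{Enc}\,G)$ represents $F(G)$, so $\mathrm{Dec}(d)(G)=F(G)$.

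For (c), let $b\triangleright e\ne\bot$. Then $\mathrm{dec}\,b=\mathrm{Dec}\,e$, so $\mathrm{enc}(F(\mathrm{dec}\,b))\triangleright\mathrm{Enc}(F)(e)$. Apply part 3 of Lemma 5.1.1.

For (d), part 2 of that lemma gives $\mathrm{ap}(a,\mathrm{enc}\,G)\triangleright d(\mathrm{Enc}\,G)$. Hence $\mathrm{dec}(a)(G)=\mathrm{Dec}(d)(G)$.

The lemma follows from (b) and (d). ∎

**Theorem 5.3.2 (Upper Bound).** *Let $\mathbf A$ be a $\Sigma$-program.*

1. *If $\mathbf A$ has rank at most $n+2$ and represents $F$, then $F$ is $\mathrm T_n$-definable.*
2. *Suppose $\mathbf A$ has type $\epsilon\to\cdots\to\epsilon\to\alpha$ with $\alpha\in\{o,\epsilon\}$. There is a numerical function $\hat{\mathbf A}$ such that*
$$\hat{\mathbf A}(\#\mathbf C_1,\dots,\#\mathbf C_j)\ \triangleright\ V_{\varphi_0}(\mathbf A\ulcorner\mathbf C_1\urcorner\cdots\ulcorner\mathbf C_j\urcorner)$$
*for all $\Sigma$-programs $\mathbf C_i$. It is $\mathrm T_n$-definable if the rank is at most $n+2$, elementary if the rank is at most 1, and polynomially bounded if $\mathbf A$ is evaluation-free.*
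3. *Suppose $\mathbf A$ represents a numerical function $F$. If the rank is at most 1, then $F$ is elementary. If $\mathbf A$ is evaluation-free, then $F(\vec m)\le c\,(1+\sum m_i)$ for some constant $c$.*

**Proof.** Let $a=|\mathbf A^\emptyset|$. By Lemma 5.1.2, $a\triangleright V_{\varphi_0}(\mathbf A)$. By Corollary 5.2.2, $a$ is $\mathrm T_n$-definable if the rank is at most $n+2$.

**Part 1.** $F=\mathrm{dec}(a)$ by Lemma 5.3.1.

**Part 2.** Put $\hat{\mathbf A}(b_1,\dots,b_j)=\mathrm{ap}(\cdots\mathrm{ap}(a,b_1)\cdots,b_j)$. The displayed relation follows from Lemma 5.1.1, and the claim about $\mathrm T_n$ is clear.

If the rank is at most 1, then $\hat{\mathbf A}$ is denoted by a lambda term whose constants are numbers and elementary numerical functions. Its long normal form exhibits it as a composition of these constants, so it is elementary. If $\mathbf A$ is evaluation-free, only constants of $\Lambda$ occur, and these are polynomially bounded.

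**Part 3.** We have
$$\#(f^{F(\vec m)}x)=\hat{\mathbf A}(\#(f^{m_1}x),\dots,\#(f^{m_j}x)).$$
The number $\#(f^mx)$ has $3m+1$ digits. Both claims now follow from part 2. ∎

### 5.4 Characterization Theorem

**Theorem 5.4.1 (Characterization).** *Let $n\ge0$.*

1. *A functional of any finite type is represented by a program of rank at most $n+2$ iff it is $\mathrm T_n$-definable. Hence programs represent exactly the functionals of System T.*
2. *A numerical function is represented by a program of rank at most $n+2$ iff it is provably recursive in $I\Sigma_{n+1}$. It is represented by some program iff it is provably recursive in PA.*
3. *A numerical function is represented by a program of rank at most 1 iff it is elementary.*

*In particular, the classes of functions given by ranks $1,2,3,\dots$ increase strictly.*

**Proof.** Every program is a $\Sigma$-program for some finite $\Sigma$. Combine Theorems 4.2.2, 4.3.1, and 5.3.2 with Fact 3.1.1. Ranks 1 and 2 differ because some primitive recursive functions are not elementary. ∎

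## 6 Applications

### 6.1 Example: Algorithms on Terms

The purpose of $\mathcal Q_0^{\rm uqe}$ is to formalize syntax-based algorithms such as symbolic differentiation [9, 10]. Programs have no operation for taking a construction apart. On first-order terms whose operation symbols are variables, evaluation makes such an operation unnecessary.

Let $\mathbf g_1,\dots,\mathbf g_p$ be distinct variables, each of type $\epsilon$ or $\epsilon\to\cdots\to\epsilon$. Let $L$ be the set of wffs of type $\epsilon$ formed from them by application alone. A program $\mathbf A$ *computes* $\Theta:L\to L$ if, for all $\mathbf B\in L$, the wff $\mathbf A\ulcorner\mathbf B\urcorner$ has the value $\mathcal E(\Theta(\mathbf B))$ in every intended model under every assignment. We regard $\Theta$ as a numerical function by means of $\#$, with value 0 outside $L$. Enlarging $\Sigma$ changes $\#$ only by an elementary recoding.

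**Theorem 6.1.1.** *A function $\Theta:L\to L$ is computed by a program iff it is provably recursive in PA.*

**Proof.** Necessity follows from part 2 of Theorem 5.3.2. For sufficiency, by Theorem 5.4.1 it is enough to convert between $\mathcal E(\mathbf B)$ and $\underline{\#\mathbf B}$ in both directions.

Let $\mathbf C_i$ represent a primitive recursive function that sends $\#\mathbf B_1,\dots,\#\mathbf B_j$ to $\#(\mathbf g_i\mathbf B_1\cdots\mathbf B_j)$. For $z$ distinct from the $\mathbf g_i$, the program
$$\lambda z\,[\,[\lambda\mathbf g_1\cdots\lambda\mathbf g_p\,[\![z]\!]_\epsilon]\ \mathbf C_1\cdots\mathbf C_p\,]$$
sends $\mathcal E(\mathbf B)$ to $\underline{\#\mathbf B}$, by induction on $\mathbf B$.

For the other direction, let $\mathbf H$ and $\mathbf D_l$ represent primitive recursive functions that give, from $\#\mathbf B$, the index of the head of $\mathbf B$ and the number of its $l$th argument. Let $\mathbf G$ be $\lambda h\,\lambda w\,\mathbf M$, where $\mathbf M$ is a nest of conditionals that returns
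$$\ulcorner\mathbf g_i\,\lfloor h\,[\mathbf D_1w]\rfloor\cdots\lfloor h\,[\mathbf D_jw]\rfloor\urcorner$$
when $\mathbf H\,w=\ulcorner f^ix\urcorner$. After $l$ iterations of $\mathbf G$, starting from any function, we have a function that sends $\underline{\#\mathbf B}$ to $\mathcal E(\mathbf B)$ for all $\mathbf B$ of height at most $l$. Here variables have height 1, and the height of $\mathbf B$ is at most $\#\mathbf B$. So the required program is
$$\lambda w\,[\,\mathbf I\ w\ \mathbf G\ [\lambda w\,w]\ w\,],$$
where $\mathbf I$ is $[\lambda\mathbf u\,\mathbf I_{\epsilon\to\epsilon}]\,\mathbf U$ from Lemma 4.1.1. ∎

### 6.2 Example: Truth Alone

An evaluation of type $o$ is a truth predicate. We show that it already decides every set that programs can decide on a suitable sequence of quoted formulas.

For each program type $\alpha$, choose variables $\mathbf f$, $\mathbf x$, $\mathbf g$ of types $\alpha\to\alpha$, $\alpha$, $\alpha\to o$, distinct from each other and from $z$. Define formulas
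$$\mathbf M^\alpha_0=[\mathbf g\,\mathbf x],\qquad\mathbf M^\alpha_{m+1}=[\lambda\mathbf x\,\mathbf M^\alpha_m]\,[\mathbf f\,\mathbf x].$$
A program $\mathbf A$ *decides* $P\subseteq\mathbb N$ if, in every intended model and under every assignment, $\mathbf A\ulcorner\mathbf M^\epsilon_m\urcorner$ has the value $\mathsf T$ for $m\in P$ and $\mathsf F$ for $m\notin P$.

**Theorem 6.2.1 (Truth Alone).** *A set $P$ is decided by a program all of whose evaluations have type $o$ iff its characteristic function is provably recursive in PA. If, in addition, no evaluation of the program is in the scope of a binder of function type, then $P$ is elementary.*

**Proof.** Necessity and the last statement follow from part 2 of Theorem 5.3.2. For sufficiency we use the familiar continuation-passing translation. Put
$$\mathbf S_\alpha=\lambda z\,\ulcorner[\lambda\mathbf x\lfloor z\rfloor]\,[\mathbf f\,\mathbf x]\urcorner,\qquad\mathbf J_\alpha=\lambda z\,\lambda\mathbf f\,\lambda\mathbf x\,\lambda\mathbf g\,[\![z]\!]_o .$$
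$\mathbf S_\alpha$ sends $\mathcal E(\mathbf M_m^\alpha)$ to $\mathcal E(\mathbf M_{m+1}^\alpha)$. By induction on $m$, $\mathbf J_\alpha$ sends $\mathcal E(\mathbf M_m^\alpha),h,b,k$ to $k(h^m(b))$ whenever $h^m(b)$ is defined.

Let $\sigma^\circ$ be the result of replacing $N$ by $(\epsilon\to o)\to o$ in $\sigma$. Say that $d$ *realizes* $m$ if $d(k)=k(\mathcal E(\mathbf M_m^\epsilon))$ for all $k$. Extend this relation to function types as in subsection 3.2. Zero and successor are realized by
$$\lambda k\,[k\ulcorner\mathbf M_0^\epsilon\urcorner]\qquad\text{and}\qquad\lambda a\,\lambda k\,[a\,[\lambda z\,[k\,[\mathbf S_\epsilon z]]]].$$

Let $\alpha=\sigma^\circ$, and let $\vec y$ be variables for all the arguments of $\alpha$, so that the result type is $o$. Consider
$$\lambda a\,\lambda h\,\lambda b\,\lambda\vec y\ \big[a\,[\lambda z\,[\mathbf J_\epsilon\,z\ \mathbf S_\alpha\ \ulcorner\mathbf M_0^\alpha\urcorner\ [\lambda w\,[\mathbf J_\alpha\,w\,h\,b\,[\lambda c\,[c\,\vec y\,]]]]]]\big].$$
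Suppose $a$ realizes $m$ and $h$ and $b$ realize functionals. Then $z$ receives $\mathcal E(\mathbf M_m^\epsilon)$ and $w$ receives $\mathcal E(\mathbf M_m^\alpha)$. So the body has the value $h^m(b)(\vec y)$, and the program realizes $\mathrm{It}_\sigma$.

By Fact 3.1.1, Case 1 of Lemma 4.2.1, and induction on terms, some program $\mathbf R$ whose evaluations all have type $o$ realizes the characteristic function of $P$. Then $P$ is decided by
$$\lambda z\,[\,\mathbf R\ [\lambda k\,[k\,z]]\ [\lambda w\,[w=\ulcorner\mathbf M_1^\epsilon\urcorner]]\,].\qquad∎$$

**Note 2 (Typed Constructions).** Farmer [10, §2.2] mentions the option of a separate type of constructions for each type of wff. The program just built needs its variables of type $\epsilon$ only for constructions of formulas, and it never attempts to build an ill-typed wff. Its power does not come from mixing wffs of different types in $D_\epsilon$. It comes from the capture of function variables.

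### 6.3 Example: Computing Truth Values

Call a program formula *true* if it has the value $\mathsf T$ in every intended model under every assignment. Define *false* in the same way. An algorithm *separates* the program formulas if it halts on all of them, accepts the true ones, and rejects the false ones.

**Theorem 6.3.1.** *Some algorithm separates the program formulas. PA does not prove, of any such algorithm, that it halts on all program formulas.*

**Proof.** The constructions of section 5 are effective. From a program formula $\mathbf B$ they produce a closed term of System T of type $N$ whose value is 1 if $V_{\varphi_0}(\mathbf B)=\mathsf T$ and 0 otherwise. Normalizing this term gives the algorithm.

Suppose PA proves that some separating algorithm halts on all program formulas. Let $\mathbf A_0,\mathbf A_1,\dots$ be a primitive recursive enumeration of the programs of type $\epsilon\to\epsilon$. Let $\mathbf B_m$ be
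$$\mathbf A_m\ulcorner f^mx\urcorner=\ulcorner x\urcorner .$$
Put $F(m)=1$ if the algorithm accepts $\mathbf B_m$, and $F(m)=0$ otherwise. Then $F$ is provably recursive in PA, so some $\mathbf A_e$ represents it. If $F(e)=0$, then $\mathbf B_e$ is true and is accepted. If $F(e)=1$, then $\mathbf B_e$ is false and is rejected. Both cases contradict the definition of $F$. ∎

## 7 Conclusion

### 7.1 Summary of Results

Under the standard semantics, the programs of $\mathcal Q_0^{\rm uqe}$ represent the functionals of System T and no others. Rank $n+2$ corresponds to $\mathrm T_n$ at all finite types. On numerical functions, rank 1 corresponds to the elementary functions. Programs also compute exactly the PA-provably recursive transformations of first-order terms over a finite set of variables. On the formulas of subsection 6.2, evaluation at type $o$ is enough to decide every set whose characteristic function is provably recursive in PA.

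### 7.2 Significance of Results

Restricting evaluation to evaluation-free wffs keeps programs terminating, but it leaves in place all of higher-type primitive recursion. By Theorem 6.3.1, a simplifier that computes the truth values of all program formulas cannot have a termination proof in PA. Limiting the number of evaluations does not help, since one evaluation already gives System T. Limiting the rank does help, and Theorem 5.4.1 says precisely what each limit costs.

### 7.3 Related Work

**Logics with quotation and evaluation.** The closest work is that on $\mathcal Q_0^{\rm uqe}$ [10], its simplified successors [11, 12], and the implementation HOL Light QE [6]. For $n\ge1$, the proof of Theorem 4.2.2 uses only features that the logics of [11, 12] share with $\mathcal Q_0^{\rm uqe}$. We have not worked out the upper bounds for those logics.

**Definability in typed lambda calculi.** On Church numerals of a fixed type, the simply typed lambda calculus defines only the extended polynomials [19]. Varying the types gives more, but stays within the elementary functions [13, 15]. Leivant [16] obtains the Grzegorczyk class $\mathcal E^4$ from finitely stratified polymorphism. Altenkirch and Coquand [1] obtain the provably recursive functions of PA from a finitary fragment of System F. Their result is the nearest to ours in form: there polymorphism lets one numeral iterate at many types, and here evaluation does. The correspondence between $\mathrm T_n$ and $I\Sigma_{n+1}$ is due to Parsons [18]. Logical relations and the interpretation of normal forms by recursion on their codes are standard tools. Lemma 5.2.1 supplies the level count needed to match the lower bound. Rebinding operation symbols to traverse a term, as in subsection 6.1, parallels the encoding of Böhm and Berarducci [4].

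**Self-interpretation and metaprogramming.** Self-interpreters have been defined within the untyped lambda calculus [17], System $F_\omega$ [5], and, in a deliberately weak sense, System T [2]. Those results obtain an evaluator from a calculus that is already powerful. Ours obtain recursion from an evaluator. Recent work on running open code, such as Contextual MetaML [21], addresses type safety and full abstraction.

### 7.4 Future Work

Two questions remain open here.

1. Which transformations of arbitrary wffs, including those with binders and constants, do programs compute? Theorem 5.3.2 gives an upper bound for programs over a finite set of atoms, while Theorem 6.1.1 gives a matching lower bound only for first-order terms over variables.

2. Suppose we add constructors for types and a second evaluation operator that may evaluate wffs containing the first. Which extension of System T results?
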